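# Gaussian simulation and log-star bounds for estimating the optimal regularized risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V(P)$ be the optimal ridge-regularized risk of a linear predictor, under a convex Lipschitz loss, for a distribution $P$ of labeled points in $\mathbb R^d$. We assume only that $E[xx^\top]\preceq I$. For the logistic and hinge losses, finding a nearly optimal predictor requires $\Omega(d)$ samples. We prove that for every such loss and every fixed accuracy, the number $V(P)$ can be estimated from $o(d)$ independent samples. The estimator is not computationally efficient. It rests on a new, dimension-free Gaussian simulation theorem. Any bounded statistic of a Gaussian observation of an approximate gradient step can be replaced by a statistic of a few samples and a Gaussian observation of the previous iterate, with the same mean and no larger variance.

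In the second part of the paper we show that the saving is extremely small. For the logistic loss, the two bounds agree up to constant factors in the exponent. With a number of samples proportional to $d$, the minimax error is $2^{-\Theta(\log^* d)}$. For small fixed $\epsilon$, the sample complexity is $d/\log^{(r)}d$, where the logarithm is iterated $r=\Theta(\log\frac1\epsilon)$ times. The lower bound holds even when the distribution of $x$ is known. Its proof composes the hard instance for support size estimation with itself, through the Hadamard transform.

## 1 Introduction

A number that describes a distribution can be cheaper to obtain than the distribution itself. The best known examples are entropy and support size. Valiant and Valiant [16, 17] showed that $\Theta(n/\log n)$ samples are necessary and sufficient to estimate these on a domain of size $n$, while learning the distribution takes $\Theta(n)$. Both quantities are sums of separate contributions from the domain elements, and the estimators rely on this. The optimal value of a learning problem is not such a sum, because the examples interact through a geometry that is itself unknown. Is that value still cheaper than a solution, and by how much?

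We study this question for
$$V(P)=\min_{w\in\mathbb R^d}\; E_{(x,y)\sim P}\big[\ell(\langle w,x\rangle,y)\big]+\tfrac12|w|^2,$$
where $\ell$ is convex and Lipschitz and $E[xx^\top]\preceq I$. This covers regularized logistic regression, support vector machines and robust regression. We assume nothing about higher moments of $x$, or about how labels depend on $x$. The answer is governed by
$$h=\log^*d-\log^*(d/k),$$
where $k\le d$ is the number of samples. Roughly, $h$ is the number of times that $d/k$ must be exponentiated to reach $d$. For every such loss, the minimax error tends to zero when $h\to\infty$. For the logistic and hinge losses it tends to zero only then. For the logistic loss it equals $e^{-\Theta(h)}$.

The upper bound follows gradient descent on the population risk. With $o(d)$ samples the iterates cannot be computed even roughly. It would be enough to see each iterate through very large noise, provided that the noise were exactly Gaussian, because Gaussian noise can be deconvolved. A central limit theorem with an error term is too weak here: each step exponentiates the noise level, and the later deconvolutions magnify the earlier errors. We prove instead a one-sided comparison with no error term. It does not assert that any distribution is close to a Gaussian. It asserts that the samples can reproduce the mean of each statistic of the Gaussian observation, with no increase in variance.

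The lower bound shows that this repeated exponentiation is unavoidable. We encode a bit in $B$ bits so that revealing a $1/B$ fraction of them reveals it with probability only $\exp(-B^{\Omega(1)})$. The bit can nevertheless be decoded by an orthogonal transformation followed by a Lipschitz function. We iterate this encoding, and build a data set whose optimal predictor performs the decoding. Each level adds one exponential and costs a constant factor in accuracy.

These results are information-theoretic, and the upper bound improves on trivial estimates only for extremely large $d$. They concern the regularized risk, not the misclassification error. For non-smooth losses such as the hinge loss, a gap remains between $e^{-O(h)}$ and $O((\log h)/h)$.

### 1.1 Related Work

The dependence on accuracy in the results of [16, 17] was determined by Wu and Yang [19, 20] and by Jiao *et al.* [9], using polynomial approximation and moment matching. In Gaussian models these methods go back to Lepski, Nemirovski and Spokoiny [12]; see also [5].

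The closest work on our question is that of Kong and Valiant [10], which extends results of Dicker [7] and of Verzelen and Gassiat [18]. They estimate the unexplained variance in least squares from $O(\sqrt d)$ samples when the covariance is known and fourth moments are bounded. For unknown covariance they use $d^{1-c(\epsilon)}$ samples, assuming that $x$ is a linear image of independent coordinates. They also show that sublinear estimation needs a bound on the covariance and on the predictor. Their classification results concern the misclassification error, for Gaussian $x$ and labels drawn from a logistic model. They name more general losses and settings as a direction for future work. We treat all convex Lipschitz losses under a second moment bound, for a regularized target, and find that no polynomial saving survives for classification losses. Blum and Hu [4] estimate learnability with active label queries. Alishahi *et al.* [2] give sampling bounds for approximating regularized classification objectives.

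Several of our ingredients are borrowed. The upper bound uses deconvolution kernels [15], Gaussian data splitting [11], signed weights in the manner of Good and Toulmin [8], and the carré du champ computation for Markov semigroups [3]. Signed kernels between statistical models are studied in [13]. Our added random kicks play a role similar to the "fattening" of [16].

In the lower bound, Lemma 8 is a variant of the polynomial construction in [16], and it is turned into a random distribution as in [19]. The encoding resembles the collision problem [1], and its iteration resembles the composition of dual polynomials [14]. We also use sigmoidal approximation [6], and the observation that a symmetric network with geometrically weak feedback behaves like a feedforward one [21].

### 1.2 Outline

Section 2 states the simulation theorem and the upper bound, which are proved in Appendices A and B. Section 3 proves the lower bound and deduces Theorem 1.

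### 1.3 Definitions and Examples

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $Z$ denotes a standard Gaussian vector, independent of everything else. Logarithms are natural.

**Definition 1.** A *loss* is a measurable function $\ell(a,y)$ that is convex and 1-Lipschitz in $a\in\mathbb R$, with $|\ell(0,y)|\le1$. It is *$L$-smooth* if $\partial_a\ell$ is $L$-Lipschitz in $a$. It is a *classification loss* if $y\in\{\pm1\}$ and $\ell(a,y)=\phi(ya)$, where $\phi(0)>0$, $\phi(a)\to0$ as $a\to\infty$, and $\phi(a)/|a|\to1$ as $a\to-\infty$.

The logistic loss $\phi(a)=\log(1+e^{-a})$ and the hinge loss $\phi(a)=\max(0,1-a)$ are classification losses. The first is $\frac14$-smooth.

**Definition 2.** Let $\mathcal P_d$ be the set of distributions of $(x,y)$ with $x\in\mathbb R^d$ and $E[xx^\top]\preceq I$. The *minimax error* $\mathrm{err}(d,k)$ is the infimum of those $\epsilon$ for which some estimator, given $k$ independent samples from any $P\in\mathcal P_d$, is within $\epsilon$ of $V(P)$ with probability at least $2/3$.

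We always have $|V(P)|\le3/2$, and the minimizer has norm at most 1.

**Definition 3.** Let $\log^{(r)}$ and $\exp^{(r)}$ denote $r$-fold iterates. Let $\log^*t$ be the least $r\ge0$ with $\log^{(r)}t\le1$. For $1\le k\le d$, the *height* is $h=h(d,k)=\log^*d-\log^*(d/k)$.

#### 1.3.1 Examples

**Example 4.** Take a classification loss. Let $x$ be uniform on the vectors $\sqrt d\,e_i$, each with its own fixed label. Coordinate $i$ of the minimizer has magnitude $\Theta(1/\sqrt d)$ and the sign of label $i$. If the labels are chosen at random, then $o(d)$ samples say nothing about most coordinates. By strong convexity, every learner then has excess risk $\Omega(1)$. Yet $V(P)$ does not depend on the labels at all.

**Example 5.** Suppose the regularizer is $\frac\lambda2|w|^2$ with $0<\lambda\le1$. The optimal value is then $1/\lambda$ times the value $V(P)$ for the loss $\lambda\ell(a/\lambda,y)$. So our bounds cover every fixed $\lambda\le1$, with constants that depend on $\lambda$.

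#### 1.3.2 The Main Theorem

**Theorem 1.** *For the logistic loss there are constants $c,C>0$ such that, for all $d\ge C$ and $1\le k\le d$,*
$$c\,e^{-Ch}\le \mathrm{err}(d,k)\le C\,e^{-ch}.$$
*Furthermore:*

1. *For every fixed $\alpha>0$, we have $\mathrm{err}(d,\lceil\alpha d\rceil)=2^{-\Theta(\log^*d)}$ as $d\to\infty$.*
2. *For every small enough fixed $\epsilon$ and all large $d$, the number of samples needed for accuracy $\epsilon$ lies between $d/\log^{(r_1)}d$ and $\lceil d/\log^{(r_2)}d\rceil$, where $r_1$ and $r_2$ are both $\Theta(\log\frac1\epsilon)$.*

*The same holds for every smooth classification loss, with constants depending on the loss.*

## 2 Gaussian Simulation and the Upper Bound

### 2.1 A Simulation Theorem for Gradient Steps (See Appendix A)

It is convenient to rescale so that examples are unit vectors. The ambient dimension plays no role in this subsection.

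**Definition 6.** A distribution of $(x,y)$ is *$n$-spread* if $|x|=1$ almost surely and $E[xx^\top]\preceq I/n$. Given a measurable $g(a,y)\in[-1,1]$ and $s\in[0,1]$, put
$$G(w)=n\,E\big[g(\langle w,x\rangle,y)\,x\big],\qquad \Psi(w)=(1-s)w+sG(w).$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $g$ be $L$-Lipschitz in $a$. Let $n\ge1$, $0<\eta\le\frac14$ and $M\ge\eta^{-C}$, and put $M^+=\exp^{(4)}(M)$. There is a randomized procedure that draws at most $\eta n$ samples in expectation and turns each bounded measurable function $T$ into a bounded random function $T^*$. The map $T\mapsto T^*$ is linear and preserves constants. For every $n$-spread $P$ there is a Markov kernel $w\mapsto W$, not depending on $T$, such that for all $w$:*

1. $E|W-\Psi(w)|^2\le4(1+L)^2\eta^2n$;
2. $E\,T^*(w+\sqrt M Z)=E\,T(W+\sqrt{M^+}Z)$;
3. $E\,T^*(w+\sqrt M Z)^2\le E\,T(W+\sqrt{M^+}Z)^2$.

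For comparison, averaging $\eta n$ samples estimates $G(w)$ with squared error as large as $n/\eta$, even when $w$ is known. In Theorem 2, the part of the error that is not exactly Gaussian has squared norm $O(\eta^2n)$.

### 2.2 Estimating the Optimal Risk (See Appendix B)

We apply Theorem 2 once for each step of gradient descent.

**Theorem 3.** *There is an absolute constant $C$ such that, for $0<\epsilon\le\frac12$ and $1\le k\le d$:*

1. *if the loss is $L$-smooth and $h\ge C(1+L)\log\frac{2+L}{\epsilon}$, then $\mathrm{err}(d,k)\le\epsilon$;*
2. *for any loss, if $h\ge\frac C\epsilon\log\frac1\epsilon$, then $\mathrm{err}(d,k)\le\epsilon$.*

*In particular, $o(d)$ samples suffice for every loss and every fixed accuracy.*

## 3 Lower Bounds for Risk Estimation

Over the course of this section we prove the following.

**Theorem 4.** *For every classification loss there are $c,C>0$ such that, for all $d\ge C$,*
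$$\mathrm{err}(d,k)\ge c\,e^{-Ch}\quad(1\le k\le d),\qquad \mathrm{err}(d,k)\ge c\,\tfrac dk\,e^{-C\log^*d}\quad(k>d).$$
*These bounds hold even if the distribution of $x$ is given to the estimator.*

We begin with two distributions whose moments agree. The following consequence of Lagrange interpolation is Fact 12 of [16].

**Fact 7.** *If a polynomial $\Pi$ of degree $j$ has distinct real roots, then $\sum_{\Pi(u)=0}u^i/\Pi'(u)=0$ for $0\le i\le j-2$.*

**Lemma 8.** *For every integer $D\ge1$ there are distributions $\nu_+,\nu_-$ on $[0,100D^2]$ whose first $D$ moments agree, whose mean is at most 2, and which satisfy $E_{\nu_+}e^{-U/2}-E_{\nu_-}e^{-U/2}\ge0.06$.*

*Proof.* Let $u_i=100i^2$, $R(u)=\prod_{i\le D}(1-u/u_i)$ and $\Pi(u)=u(u-1)(u-2)R(u)$. Place weight $1/\Pi'(u)$ on each root of $\Pi$. Let $\nu_\pm$ be the positive and negative parts, normalized. By Fact 7 the two parts have equal mass and equal first $D$ moments.

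The weights at $0,1,2$ are $\frac12$, $-1/R(1)$ and $1/(2R(2))$, where $0.983\le R(1)\le1$ and $0<R(2)\le1$. Also
$$|R'(u_i)|=\frac1{u_i}\cdot\frac{(D-i)!\,(D+i)!}{2\,D!^2}\ge\frac1{2u_i},$$
so the weight at $u_i$ has magnitude at most $2.1/u_i^2$. These weights have total magnitude below $0.0003$ and first absolute moment below $0.04$.

Hence $\nu_-$ has mass at least $0.999$ at 1 and mean at most $1.04$. Likewise $\nu_+$ has mass at least $0.49$ at each of 0 and 2. Finally, $0.49(1+e^{-1})-e^{-1/2}-0.001>0.06$. □

We use these distributions to encode one bit. Let $m=2^s$ and $B=m^2$, and index $B$ coordinates by pairs in $\mathbb F_2^s\times\mathbb F_2^s$. Let $\mathsf H$ be the orthogonal Hadamard matrix, whose $((i',j),(i,u))$ entry is $m^{-1}(-1)^{\langle i,i'\rangle+\langle u,j\rangle}$.

**Definition 9.** Let $D=\lfloor m^{1/6}\rfloor$. The distribution $\mu_\pm$ on $\{\pm1\}^B$ is sampled as follows.

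- Draw independent $U_j\sim\nu_\pm$ for nonzero $j\in\mathbb F_2^s$. Put $\tilde p_j=U_j/(4m)$ and $\tilde p_0=1-\sum_{j\ne0}\tilde p_j$.
- If $\tilde p_0\ge0$, let $p=\tilde p$. Otherwise let $p$ be the point mass at 0.
- Draw independent $f(i)\sim p$ for $i\in\mathbb F_2^s$, and output $b(i,u)=(-1)^{\langle f(i),u\rangle}$.

**Lemma 10.** *There is an absolute constant $C_0$ such that the following hold for every large enough power of four $B$.*

1. *There is a $C_0$-Lipschitz function $\chi$ with $|\chi|\le C_0$ for which $\mathrm{Dec}(b)=\frac1B\sum_j\chi((\mathsf Hb)_j)$ satisfies $E_{\mu_\pm}(\mathrm{Dec}(b)\mp1)^2\le C_0/\sqrt B$.*
2. *If each coordinate of $b$ is revealed independently with probability at most $1/B$, then the observations under $\mu_+$ and $\mu_-$ have statistical distance at most $\exp(-B^{1/13})$.*

*Proof.* By Hoeffding's inequality, the event $\tilde p_0<0$ has probability at most $\zeta=\exp(-8D^2/10^4)$.

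For the first claim, let $N_j=|f^{-1}(j)|$. We have $(\mathsf Hb)(i',j)=\sum_{i:f(i)=j}(-1)^{\langle i,i'\rangle}$, which is an integer with the parity of $N_j$. So the average of $\cos(\pi\,\cdot)$ over the coordinates of $\mathsf Hb$ is $X=\frac1m\sum_j(-1)^{N_j}$.

Changing one value of $f$ changes $X$ by at most $4/m$. Given $p$, the variance of $X$ is therefore $O(1/m)$ by the Efron–Stein inequality, and its mean is $\frac1m\sum_j(1-2p_j)^m$. Unless $\tilde p_0<0$, this mean is within $O(1/m)$ of $\frac1m\sum_{j\ne0}e^{-U_j/2}$. With $a_\pm=E_{\nu_\pm}e^{-U/2}$, it follows that $E(X-a_\pm)^2=O(1/m+\zeta)=O(1/m)$. Take
$$\chi(t)=\frac{2\cos\pi t-a_+-a_-}{a_+-a_-}.$$

For the second claim, more than $D$ coordinates are revealed with probability at most $1/(D+1)!$. Otherwise the revealed bits are functions of $t\le D$ values of $f$, whose joint law is $E[p^{\otimes t}]$. The entries of $\tilde p^{\otimes t}$ are polynomials of degree at most $D$ in the $U_j$. So $E[\tilde p^{\otimes t}]$ is the same under both hypotheses. Since $\|\tilde p\|_1\le51D^2$, it differs from $E[p^{\otimes t}]$ by at most $2\zeta(51D^2)^D$ in $\ell_1$. For large $B$ the total distance is at most $e^{-D}\le\exp(-B^{1/13})$. □

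We now iterate the encoding.

**Definition 11.** Let $B_1,\dots,B_r$ be large powers of four. Consider the tree of height $r$ in which each node of height $t$ has $B_t$ children. The root carries a bit. If a node $v$ carries the bit $b_v$, then the bits of its children are drawn from $\mu_{b_v}$, using fresh randomness.

**Claim 12.** *Suppose that $\exp(-B_t^{1/13})\le1/B_{t+1}$ for $t<r$, and that each leaf is revealed independently with probability at most $1/B_1$. Then the observations under the two values of the root bit have statistical distance at most $\exp(-B_r^{1/13})$.*

*Proof.* Two distributions at distance at most $\beta$ can be written as $(1-\beta)\rho+\beta\rho_\pm$. So either can be simulated by someone who is shown the bit with probability $\beta$. The subtrees of a node are independent given their bits. The claim follows from Lemma 10 by induction on the height. □

It remains to make a regularized classifier perform the decoding. Fix the loss $\phi$, and define
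$$\Phi(a)=\min_u\,[\phi(a+u)+u^2]=\max_\alpha\,[-\phi^*(-\alpha)-\alpha^2/4-\alpha a],$$
where $\phi^*$ is the convex conjugate. The maximizing $\alpha$ is $\sigma(a)=-\Phi'(a)$. The function $\sigma$ is 2-Lipschitz and decreases from 1 to 0. Also $\sigma(0)>0$, because 0 does not minimize $\phi$. The next fact is Fenchel duality, together with optimality in each coordinate.

**Fact 13.** *Let $x_1,\dots,x_N$ have Gram matrix $\frac12I+J$, where $J$ has zero diagonal and $\|J\|\le\frac14$. Then $\mathrm{OPT}=\min_w\sum_i\phi(y_i\langle w,x_i\rangle)+\frac12|w|^2$ equals*
$$\max_\alpha\ \sum_i\big[-\phi^*(-\alpha_i)-\alpha_i^2/4\big]-\tfrac12\sum_{i,j}J_{ij}y_iy_j\alpha_i\alpha_j .$$
*The maximizer is unique and satisfies $\alpha_i=\sigma\big(y_i\sum_jJ_{ij}y_j\alpha_j\big)$.*

We choose constants, depending only on $\phi$, in the following order.

First let $C_1=1/\sigma(0)$, and choose $\tau\in(0,1)$ with $3C_0C_1\tau+\tau(1+C_1^2)\le\frac18$.

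Next choose $A$ so that $\sigma(1-A/2)\ge1-\tau/2$, $\sigma(A/2-1)\le\tau/2$ and $\Phi(-A/2)-\Phi(A/2)\ge1$.

Next, each function $\chi$ from Lemma 10 has an approximation
$$\tilde\chi(a)=\sum_{l\le S}c_l\,\sigma(g_la+\theta_l),\qquad|\tilde\chi(a)-\chi(a)|\le\tau(1+a^2),$$
with $S$ and all coefficients bounded independently of $B$. To obtain it, freeze $\chi$ outside $\{a^2\le2C_0/\tau\}$, approximate the result uniformly by a staircase, and replace each step by a steep copy of $\sigma$.

Last we choose a large power of two $Q$, and then a much larger power of four $B_*\ge Q^2$. All $B_t$ will be at least $B_*$. Until the end of Proposition 16, $C$ denotes constants that depend on $\phi$ but not on $Q$, $r$ or the $B_t$.

**Definition 14.** The data set of a tree consists of *units*. A unit $u$ is a group of $n_u$ examples with a common label $y_u$. A *link* $u\to u'$ of weight $W(u',u)$ sets the entries of $J$ between the two groups, symmetrically, to $W(u',u)/n_u$. All other entries of $J$ are zero.

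Each node has a *main* unit. For a leaf it has size $Q$, and its label is the leaf's bit. Now let $v$ be an internal node with $B$ children, whose main units have size $n'$. Put $(\kappa_1,\kappa_0)=(C_1,0)$ if the children are leaves, and $(\kappa_1,\kappa_0)=(2,1)$ otherwise. The node $v$ has:

- a *bias* unit of size $Bn'$;
- *hidden* units $(l,j)$ for $l\le S$ and $j\le B$, each of size $n'/Q$. The link into $(l,j)$ from the main unit of child $i$ has weight $g_l\kappa_1\mathsf H_{ji}$. The link from the bias unit has weight $C_1\big(\theta_l-g_l\kappa_0(\mathsf H\mathbf 1)_j\big)$;
- a main unit of size $Bn'/Q^2$. The link into it from $(l,j)$ has weight $-Ac_l/B$.

The main unit of the root has a label $s\in\{\pm1\}$, chosen later. All remaining labels are $+1$.

The matrix $J$ does not depend on the bits or on $s$. Once we know that $\|J\|\le\frac14$, uniqueness in Fact 13 shows that $\alpha$ is constant on each unit. It then satisfies $\alpha_u=\sigma(y_u(\mathrm{fwd}_u+\mathrm{back}_u))$, where
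$$\mathrm{fwd}_u=\sum_{u'\to u}W(u,u')\,y_{u'}\alpha_{u'},\qquad\mathrm{back}_u=\sum_{u\to u'}W(u',u)\,\frac{n_{u'}}{n_u}\,y_{u'}\alpha_{u'}.$$
We identify a node with its main unit. The *signal* of a non-root node is $z_v=C_1y_v\alpha_v$ if $v$ is a leaf, and $z_v=2\alpha_v-1$ otherwise. Thus $|z_v|\le C_1$.

**Lemma 15.** *For $Q$ large enough, $\|J\|\le\frac14$, and the number $N$ of examples satisfies $N\le4Q\prod_tB_t$ and $n_{\rm root}\ge Q^{-2r}N/4$. Moreover, let $v$ have $B$ children, with signal vector $z$. Then the vector of the children's backward inputs has norm at most $C\sqrt B/Q$, and*
$$\big|-\mathrm{fwd}_v/A-\mathrm{Dec}(z)\big|\le\tau(1+C_1^2)+C/Q.$$

*Proof.* At height $t\ge1$, the main, hidden and bias units have total sizes $Q^{1-2t}$, $SQ^{2-2t}$ and $Q^{3-2t}$ times $\prod_iB_i$. The leaves have total size $Q\prod_iB_i$. Summing gives the claims about $N$.

Each internal node has three blocks of links:

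| Block | Norm of weight matrix | Target size / source size |
|---|---|---|
| children to hidden | $\le C$ | $1/Q$ |
| bias to hidden | $\le C\sqrt B$ | $1/(QB)$ |
| hidden to main | $\le C/\sqrt B$ | $B/Q$ |

The corresponding block of $J$ has norm equal to the norm of the weight matrix times the square root of the size ratio. This is at most $C/\sqrt Q$ in each case. Blocks of one type at different nodes occupy disjoint rows and disjoint columns. Hence $\|J\|\le C/\sqrt Q$.

Since $|\alpha_u|\le1$, the table also bounds the backward inputs. They have norm at most $C\sqrt B/Q$ on the children, and magnitude at most $C/Q$ on the bias unit and on each hidden unit. So the bias unit has $\alpha=\sigma(0)+O(1/Q)$. The total inputs to the hidden units therefore differ from $g_l(\mathsf Hz)_j+\theta_l$ by a vector of norm at most $C\sqrt B/Q$.

It follows that $-\mathrm{fwd}_v/A$ is within $C/Q$ of $\frac1B\sum_j\tilde\chi((\mathsf Hz)_j)$. Replacing $\tilde\chi$ by $\chi$ costs at most $\tau(1+C_1^2)$, because $|\mathsf Hz|^2\le C_1^2B$. □

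Write $\mathrm{OPT}_s$ for the optimum when the root has label $s$.

**Proposition 16.** *For $Q$ and $B_*$ large enough, if the root carries the bit $b$, then*
$$b\cdot E[\mathrm{OPT}_+-\mathrm{OPT}_-]\ge n_{\rm root}/2 .$$

*Proof.* Call every leaf *good*. Call an internal node $v$ with $B$ children good if two conditions hold. The vector $\mathbf b$ of its children's bits satisfies $|\mathrm{Dec}(\mathbf b)-b_v|\le\frac14$, and at most $\tau^2B$ of its children are not good. By Lemma 10, Hoeffding's inequality and induction on the height, a node fails to be good with probability at most
$$\xi=16C_0/\sqrt{B_*}+\exp(-\tau^4B_*/2),$$
whatever its bit. The induction only needs $\xi\le\tau^2/2$.

We claim that every good internal node has $-b_v\,\mathrm{fwd}_v\ge A/2$, for either root label. Consider a good child $i$ with $|\mathrm{back}_i|\le\tau\sigma(0)/2$. It has $|z_i-b_i|\le\tau$. For a leaf this holds because $\sigma$ is 2-Lipschitz. For an internal node it holds by induction and the choice of $A$. By Lemma 15, for large $Q$ at most $\tau^2B$ children have a larger backward input. Hence
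$$|z-\mathbf b|^2\le\tau^2B+2\tau^2B(C_1+1)^2\le9C_1^2\tau^2B,$$
and so $|\mathrm{Dec}(z)-\mathrm{Dec}(\mathbf b)|\le3C_0C_1\tau$. Lemma 15 and the choice of $\tau$ now give $|-\mathrm{fwd}_v/A-b_v|\le\frac12$. This proves the claim.

Maximize the dual objective over the root's examples first. This gives
$$\mathrm{OPT}_s=\max_{\alpha'}\big[\mathcal R(\alpha')+n_{\rm root}\,\Phi(s\cdot\mathrm{fwd}_{\rm root}(\alpha'))\big],$$
where $\alpha'$ lists the other variables and $\mathcal R$ does not depend on $s$. Evaluate each objective at the maximizer of the other. This shows that $(\mathrm{OPT}_+-\mathrm{OPT}_-)/n_{\rm root}$ lies between the two values of $\Phi(a)-\Phi(-a)$ obtained by taking $a=\mathrm{fwd}_{\rm root}$ at the two optima.

If the root is good, both values have the sign of $b$ and magnitude at least 1. In all cases their magnitude is at most $C$. Choose $B_*$ so that $(1+C)\xi\le\frac12$. □

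*Proof of Theorem 4.* First let $k\le d$. Let $\psi(t)$ be the least power of four that is at least $\max(B_*,(\log t)^{13})$. Define $\beta_1=\psi(100d)$ and $\beta_{j+1}=\psi(\beta_j)$. Let $r$ be the first index with $\beta_r\le B_*d/k$, and put $B_t=\beta_{r+1-t}$.

For large $B_*$ and $d$, induction gives $\beta_j\le\max(B_*,(\log^{(j)}d)^{14})$ for $j\le r$. We also have $\log^{(h+1)}d\le d/k$, and $(\log t)^{14}\le B_*t$ for $t\ge1$. Hence $r\le h+2$. In particular, $N\le\sqrt d$ for large $d$.

Fix $b,s\in\{\pm1\}$. Take $\lfloor d/N\rfloor$ independent trees, each with root bit $b$ and root label $s$. Realize their data sets in orthogonal $N$-dimensional subspaces of $\mathbb R^d$. This gives $n\in[d/2,d]$ examples $(x_i,y_i)$ with $\sum_ix_ix_i^\top\preceq I$.

Let $\omega=1/(20QB_*)$. The distribution $P$ outputs $(0,+1)$ with probability $1-\omega$. Otherwise it outputs $(\sqrt{n/\omega}\,x_i,\,y_i)$ for a uniformly random $i$. Then $P\in\mathcal P_d$, and the distribution of $x$ does not depend on any label. Rescaling $w$ shows that
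$$V(P)=(1-\omega)\phi(0)+\frac\omega n\sum_{\rm trees}\mathrm{OPT}_s .$$

Let $v(b,s)$ be the mean of $V(P)$ over the random trees. Proposition 16 and Lemma 15 give
$$v(+,+)-v(+,-)-v(-,+)+v(-,-)\ge\omega Q^{-2r}/4 .$$
So there is an $s$ with $|v(+,s)-v(-,s)|\ge\Delta$, where $\Delta=\omega Q^{-2r}/8$. Fix this $s$. Each tree has $\mathrm{OPT}_s\in[0,N]$, so $V(P)$ has standard deviation at most $2\omega d^{-1/4}$. For large $d$, it is within $\Delta/8$ of its mean with probability at least $0.99$.

Now give the estimator $\mathrm{Poi}(10k)$ samples. This is at least $k$ except with probability $e^{-6}$. Each leaf is then revealed independently, with probability at most $10kQ\omega/n\le1/B_1$. No other part of the data depends on $b$. By Claim 12, summed over the trees, the observations for $b=+$ and $b=-$ have statistical distance at most $d\exp(-B_r^{1/13})\le0.01$. So the laws of $k$ samples have distance at most $0.02$.

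An estimator with error $\Delta/4$ would identify $b$ with probability at least $0.65$, which is impossible. Hence $\mathrm{err}(d,k)\ge\Delta/4\ge c\,e^{-Ch}$.

For $k>d$, use the trees built for $k=d$ and replace $\omega$ by $\omega d/k$. The bound on the probability of revealing a leaf is unchanged, and both $\Delta$ and the standard deviation are multiplied by $d/k$. □

*Proof of Theorem 1.* The displayed bounds follow from Theorems 3 and 4. When $h$ is bounded, the upper bound is trivial because $|V(P)|\le3/2$.

For the first item, $h=\log^*d-O_\alpha(1)$ if $\alpha\le1$. If $\alpha>1$, discard samples for the upper bound and use the second inequality of Theorem 4 for the lower bound. For the second item, taking $k=\lceil d/\log^{(r)}d\rceil$ gives $r\le h\le r+1$ for large $d$. □

## A The Gaussian Simulation Theorem

We describe an ideal stochastic gradient process, which uses far more samples than we have. It is never run. We then work backward through it one step at a time, replacing a statistic of the later state by a statistic of the earlier state. Only a $q$ fraction of these replacements consume a real sample.

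Subsampling and deconvolution both add variance. We offset this by raising the Gaussian noise level slightly at each step, since averaging over the new noise removes variance. Gaussian noise alone does not suffice in the far tails, so the ideal process also receives rare random kicks.

In both appendices, $C$ denotes absolute constants.

### A.1 Deconvolution

**Lemma 17.** *For $0<\eta\le1$ there is an even probability density $\rho$ with $\int|u|\rho(u)\,du\le\eta$ that has the following property. For each $M\ge1$ there is a real function $\kappa_M$ with $\kappa_M*\mathcal N(0,M)=\rho$ and*
$$\int(1+|u|)\,|\kappa_M(u)|\,du\le\exp(CM/\eta^2).$$

*Proof.* Let $\rho_1$ be the density proportional to $(\sin(u/4)/u)^4$. It has a finite first absolute moment. Its Fourier transform is twice continuously differentiable and supported in $[-1,1]$.

Put $\rho(u)=\Omega\rho_1(\Omega u)$ with $\Omega=C/\eta$, and define $\hat\kappa_M(t)=\hat\rho_1(t/\Omega)e^{Mt^2/2}$. By Cauchy–Schwarz and Plancherel, the integral is at most $C(\|\hat\kappa_M\|_2+\|\hat\kappa_M''\|_2)$. This is at most $\exp(CM/\eta^2)$, because $|t|\le\Omega$ on the support. □

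### A.2 One Step

Fix $0<q\le1$, $0<\gamma\le q/4$ and $0<\lambda\le\frac12$. We suppress the label $y$ in the notation for $g$. Put $\tilde g=g*\rho$, so that $|\tilde g|\le1$ and $|\tilde g-g|\le L\eta$.

**Definition 18.** The *ideal step* acts on a pair of vectors $(w,v)$. It draws $(x,y)\sim P$, and then does one of three things.

- With probability $\frac12$ it moves to $(w+Sx,\ v+\lambda\beta x)$. Here $S\sim\mathcal N(0,\gamma)$, and $\beta\in\{\pm1\}$ is independent of $S$ and has mean $\tilde g(\langle w,x\rangle)$.
- With probability $\gamma$ it moves to $(w+S_1x,\ v+S_2x)$, for independent $S_1,S_2\sim\mathcal N(0,3)$.
- Otherwise, which has probability at least $\frac14$, it stays in place.

Denote the result by $(w',v')$.

Fix noise levels $M_1,M_2\ge1$, and put
$$Y=(w+\sqrt{M_1}Z_1,\ v+\sqrt{M_2}Z_2),\qquad Y^+=(w'+\sqrt{M_1}Z_1,\ v'+\sqrt{M_2}Z_2).$$
Let $\check g=g*\kappa_{M_1+M_1^2/\gamma}$, and let $\Lambda\ge1$ be an upper bound on $|\check g|$.

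Given a sample $(x,y)$, a bounded function $U$ and a point $u=(u_1,u_2)$, define
$$D_\beta=U(u_1+Sx,\,u_2+\lambda\beta x)-U(u),\qquad D_\circ=U(u_1+S_1x,\,u_2+S_2x)-U(u),$$
and the signed weight $\varpi=1+\beta\,\check g(\langle u_1,x\rangle-M_1S/\gamma)$. From here on, $\beta$ is a *uniform* sign. Averaging over $S,\beta,S_1,S_2$ only, put
$$\mathcal GU(u)=\tfrac12E[\varpi D_\beta]+\gamma E[D_\circ],\qquad\Gamma U(u)=\tfrac12E[\varpi D_\beta^2]+\gamma E[D_\circ^2].$$
These operators depend on the sample, but not on $P$, $w$ or $v$. Expanding the square gives
$$\mathcal G(U^2)=2U\,\mathcal GU+\Gamma U.\tag{1}$$

**Lemma 19.** *For each fixed $(x,y)$ and each bounded measurable $U$, we have $E[(U+\mathcal GU)(Y)]=E[U(Y^+)]$.*

*Proof.* At $u=Y$, the argument of $\check g$ is $\langle w,x\rangle+\xi$, where $\xi=\sqrt{M_1}\langle Z_1,x\rangle-M_1S/\gamma$. The variable $\xi$ is Gaussian with variance $M_1+M_1^2/\gamma$. Its covariance with $\sqrt{M_1}Z_1+Sx$ is $M_1x-M_1x=0$, so the two are independent.

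In the term containing $U(u_1+Sx,u_2+\lambda\beta x)$, we may therefore average over $\xi$ first. This replaces $\varpi$ by $1+\beta\tilde g(\langle w,x\rangle)$, which gives $\beta$ its law in the ideal step. In the term containing $U(u)$, the weight $\varpi$ averages to 1 over $\beta$. □

The next lemma is the main estimate. It is essential that the coefficient of the first gradient does not involve $\Lambda$, because $\Lambda$ itself grows with $M_1$.

**Lemma 20.** *For each fixed $(x,y)$ and each smooth bounded $U$ with bounded gradient,*
$$E\big[q^{-1}(\mathcal GU)^2-\Gamma U\big](Y)\le\frac{400}{q^2\gamma}\,E\big[M_1\langle x,\nabla_1U(Y)\rangle^2+\Lambda^4M_2\langle x,\nabla_2U(Y)\rangle^2\big].$$

*Proof.* Write $D_\beta=\bar D+\beta\tilde D$. Averaging over $\beta$ gives
$$E_\beta[\varpi D_\beta]=\bar D+\check g\tilde D,\qquad E_\beta[\varpi D_\beta^2]=\bar D^2+\tilde D^2+2\check g\bar D\tilde D\ge-\Lambda^2\tilde D^2 .$$
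Hence $(\mathcal GU)^2\le E[\bar D^2+\Lambda^2\tilde D^2]+2\gamma^2E[D_\circ^2]$. Since $\gamma\le q/4$, we obtain pointwise
$$q^{-1}(\mathcal GU)^2-\Gamma U\le\frac2q\,E[\bar D^2+\Lambda^2\tilde D^2]-\frac\gamma2\,E[D_\circ^2].\tag{2}$$

Condition on the components of $Z_1$ and $Z_2$ orthogonal to $x$. Then $U(Y)=t(X)$ for a function $t$ on the plane, where $X=(X_1,X_2)\sim\mathcal N(0,M_1)\otimes\mathcal N(0,M_2)$. The two kinds of move lead to $X'=X+(S,\lambda\beta)$ and $X^\circ=X+(S_1,S_2)$.

Let $f'$ and $f^\circ$ be the densities of $X'$ and $X^\circ$ with respect to the law of $X$. At a point $(a_1,a_2)$, put $\varrho^2=(a_1/M_1)^2+(a_2/M_2)^2$. Using $\gamma,\lambda^2\le\frac14$ and $M_i\ge1$,
$$f'\le e^{\gamma a_1^2/(2M_1^2)}\cosh\frac{\lambda a_2}{M_2}\le e^{\varrho^2/8},$$
$$f^\circ=\prod_{i=1,2}\sqrt{\frac{M_i}{M_i+3}}\;e^{3a_i^2/(2M_i(M_i+3))}\ge\frac14e^{3\varrho^2/8}.$$
Thus $f'^2\le4f^\circ$. By Cauchy–Schwarz, every function $\varphi\ge0$ satisfies
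$$E\varphi(X')\le2\sqrt{E\varphi(X)\;E\varphi(X^\circ)}.\tag{3}$$

Let $t_0=E\,t(X)$, and let $\bar t(a_1,a_2)=E\,t(a_1,X_2)$, which depends only on $a_1$. Define
$$\mathcal V=E(t(X)-t_0)^2,\quad\mathcal V_2=E(t-\bar t)^2(X),\quad\mathcal W=E(t(X^\circ)-t_0)^2,\quad\mathcal E=E[D_\circ^2].$$
Then $\mathcal W\le2\mathcal E+2\mathcal V$.

The density of $X_2$ is at most twice that of $X_2+S_2$. With Jensen's inequality this gives
$$E(\bar t(X^\circ)-t_0)^2\le E(t(X_1+S_1,X_2)-t_0)^2\le2\mathcal W .$$
Hence $E(t-\bar t)^2(X^\circ)\le6\mathcal W$.

Now $\bar D^2\le E_\beta D_\beta^2$. Also $\tilde D^2$ is the variance of $t(X')$ over $\beta$, and $\bar t(X')$ does not depend on $\beta$. So (3) gives
$$E\bar D^2\le2E(t(X')-t_0)^2+2\mathcal V\le4\sqrt{\mathcal V\mathcal W}+2\mathcal V,$$
$$E\tilde D^2\le E(t-\bar t)^2(X')\le5\sqrt{\mathcal V_2\mathcal W}.$$

Substitute these into (2), and apply $\theta\sqrt{z\mathcal W}\le\frac\gamma8\mathcal W+\frac{2\theta^2}\gamma z$ to both square roots. The conditional expectation of the left side of (2) is then at most
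$$\frac\gamma4\mathcal W-\frac\gamma2\mathcal E+\Big(\frac{128}{q^2\gamma}+\frac4q\Big)\mathcal V+\frac{200\Lambda^4}{q^2\gamma}\mathcal V_2\le\frac{200}{q^2\gamma}\big(\mathcal V+\Lambda^4\mathcal V_2\big).$$

The Gaussian Poincaré inequality gives $\mathcal V\le M_1E(\partial_1t)^2+M_2E(\partial_2t)^2$ and $\mathcal V_2\le M_2E(\partial_2t)^2$. Averaging over the orthogonal components completes the proof. □

Put $K_0=1600/(q^2\gamma)$, and define the noise increments
$$m_1=K_0M_1/n,\qquad m_2=K_0\Lambda^4M_2/n .$$
Let $\Xi=(\sqrt{m_1}Z_1',\sqrt{m_2}Z_2')$ be fresh Gaussian noise. Then $Y^++\Xi$ is an observation of $(w',v')$ at the noise levels $M_1+m_1$ and $M_2+m_2$.

**Lemma 21.** *Let $P$ be $n$-spread, let $T$ be bounded and measurable, and put $U(u)=E\,T(u+\Xi)$. Define a random function $T'$ as follows. With probability $1-q$, let $T'=U$. With probability $q$, draw one sample from $P$ and let $T'=U+q^{-1}\mathcal GU$. Then, for every $(w,v)$,*
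$$E\,T'(Y)=E\,T(Y^++\Xi),\qquad E\,T'(Y)^2\le E\,T(Y^++\Xi)^2 .$$

*Proof.* The first claim is Lemma 19. For the second, use (1) and apply Lemma 19 to $U^2$:
$$E\,T'(Y)^2=E\big[U^2+2U\mathcal GU+q^{-1}(\mathcal GU)^2\big](Y)=E\,U(Y^+)^2+E\big[q^{-1}(\mathcal GU)^2-\Gamma U\big](Y).$$

Let $\mathcal D=m_1|\nabla_1U|^2+m_2|\nabla_2U|^2$. The sample is independent of $Y$, and $E[xx^\top]\preceq I/n$. So Lemma 20 bounds the last term by $\frac14E\,\mathcal D(Y)$.

On the other hand, $\sqrt{m_i}\,\nabla_iU(u)=E[Z_i'\,T(u+\Xi)]$. Bessel's inequality therefore gives $E\,T(u+\Xi)^2\ge U(u)^2+\mathcal D(u)$. The ideal step stays in place with probability at least $\frac14$, independently of the noise. Hence
$$E\,T(Y^++\Xi)^2\ge E\,U(Y^+)^2+E\,\mathcal D(Y^+)\ge E\,U(Y^+)^2+\tfrac14E\,\mathcal D(Y).\qquad\square$$

### A.3 Proof of Theorem 2

Set
$$K=\lceil n/\eta^2\rceil,\qquad q=\eta^3/2,\qquad\gamma=\eta^4/8,\qquad\lambda=2n/K .$$
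Run $K$ ideal steps from $(w_0,v_0)=(w,0)$, and define $W=(1-s)w_K+sv_K$.

*Accuracy.* The sequence $w_j$ is a martingale, and $E|w_j-w|^2\le K(\gamma/2+3\gamma)\le\eta^2n$.

Since $P$ is $n$-spread, every function $\varphi(x,y)$ satisfies $|nE[\varphi x]|^2\le nE[\varphi^2]$. Consequently $G$ is $L$-Lipschitz. Also the map $\tilde G$, defined with $\tilde g$ in place of $g$, is within $L\eta\sqrt n$ of $G$.

Now $v_K$ equals $\frac1K\sum_{j<K}\tilde G(w_j)$ plus a martingale whose second moment is at most $K(\lambda^2/2+3\gamma)\le3\eta^2n$. So $v_K$ is within $2(1+L)\eta\sqrt n$ of $G(w)$ in $L^2$. This proves the first claim.

*Noise levels.* Start with $(M_1,M_2)=(M,1)$, and add the increments $m_1,m_2$ at each step. If the constant in the hypothesis $M\ge\eta^{-C}$ is large enough, then $K_0K/n\le M$. So $M_1\le Me^M$ throughout.

By Lemma 17, we may take $\Lambda=\exp(e^{3M})$ at every step. Then $M_2\le\exp(M\Lambda^4)$ throughout. Both final levels are at most $M^+$.

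*The statistic.* Let $M_1,M_2$ now denote the final levels. Given $T$, define
$$T_K(u_1,u_2)=E\,T\Big((1-s)u_1+su_2+\sqrt{M^+-(1-s)^2M_1-s^2M_2}\;Z\Big).$$
For $j=K,\dots,1$, obtain $T_{j-1}$ from $T_j$ by Lemma 21, using the noise levels of step $j$ and fresh randomness. Finally put $T^*(u)=E_Z\,T_0(u,Z)$.

The function $T_j$ is independent of the ideal process and of the sample used to form $T_{j-1}$. So Lemma 21 applies conditionally at every step. The two Gaussian averages at the ends preserve means, and by Jensen's inequality they do not increase second moments. This proves the second and third claims.

Every operation is linear and preserves constants. The expected number of samples is $qK\le\eta n$. □

## B The Estimator

*Proof of Theorem 3.* The second claim follows from the first. Average $\ell(\cdot,y)$ over shifts in $[-\epsilon/2,\epsilon/2]$, and subtract a constant to restore its value at 0. The result is a $(2/\epsilon)$-smooth loss within $\epsilon/4$ of $\ell$, to which we apply the first claim with accuracy $\epsilon/2$. So assume that $\ell$ is $L$-smooth.

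*Reduction to a spread distribution.* Let $n=\lceil16d/\epsilon^2\rceil$, and replace $x$ by 0 whenever $|x|^2>n$. This event has probability at most $d/n$. By Cauchy–Schwarz, the objective changes by at most $\sqrt{d/n}\le\epsilon/4$ on the unit ball, which contains both minimizers.

Next replace $x$ by
$$\big(x/\sqrt n,\ \pm\sqrt{1-|x|^2/n}\;e_j\big)\in\mathbb R^{d+n},$$
with an independent uniform sign and an independent uniform $j\in[n]$. The new distribution is $n$-spread. By Jensen's inequality, the new coordinates cannot lower the risk. It therefore suffices to estimate, to within $3\epsilon/4$, the minimum $V$ of
$$F(w)=E\,\ell(\langle w,x\rangle,y)+|w|^2/(2n).$$

*Gradient descent.* Take $g=-\partial_a\ell$ and $s=1/(1+L)$. The function $nF$ is 1-strongly convex and $(1+L)$-smooth, and $\Psi$ is its gradient step of size $s$. So $\Psi$ is a $(1-s)$-contraction. Its fixed point is the minimizer $w^*$, which has $|w^*|\le\sqrt n$.

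For a large constant $C_2$ and a small constant $c$, put
$$R=\Big\lceil C_2(1+L)\log\frac{2+L}\epsilon\Big\rceil,\qquad\eta=\frac{c\,\epsilon^3k}{R(1+L)^3d}.$$
Let $W_0=0$, and obtain $W_1,\dots,W_R$ by applying the kernels of Theorem 2 in turn. The noise levels are $M_j=\exp^{(4j)}(M_0)$, where $M_0=\eta^{-C}$. By the first claim of Theorem 2 and the contraction,
$$\big(E|W_R-w^*|^2\big)^{1/2}\le\big(e^{-sR}+2(1+L)^2\eta\big)\sqrt n .$$
By smoothness and the choice of constants, $E[F(W_R)-V]\le\epsilon^2/10^4$. Also $E|W_R|^2\le Cn$.

*The final statistic.* Write $M=M_R$. Let $\check\ell=\ell*\kappa_M$ and $\Lambda=\exp(M^2)$. By Lemma 17, $\check\ell$ is $\Lambda$-Lipschitz and $|\check\ell(a,y)|\le\Lambda(1+|a|)$. Using $k'=\lceil\eta n\rceil$ fresh samples, define
$$T(u)=\frac1{k'}\sum_{j\le k'}\check\ell(\langle u,x_j\rangle,y_j)+\frac{|u|^2-M(d+n)}{2n}.$$

Let $Y=W_R+\sqrt MZ$. Given $W_R$, the mean of $T(Y)$ is within $\eta$ of $F(W_R)$. Its variance has three sources:

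- The samples contribute at most $2\Lambda^2(1+|Y|^2/n)/k'$, given $Y$.
- The function $u\mapsto E\,\check\ell(\langle u,x\rangle,y)$ is $\Lambda/\sqrt n$-Lipschitz. By the Gaussian Poincaré inequality, its variance at $Y$ is at most $M\Lambda^2/n$.
- The quadratic term has variance $\big(4M|W_R|^2+2M^2(d+n)\big)/(4n^2)$.

Altogether,
$$E\big(T(Y)-F(W_R)\big)^2\le\eta^2+C\Lambda^2M^2/k' .$$
This is at most $2\eta^2$ provided that $d\ge\exp^{(2)}(M)=\exp^{(4R+2)}(M_0)$.

The last condition holds whenever $\log^*d\ge4R+3+\log^*M_0$. Since $M_0$ is polynomial in $d/k$ and $(2+L)/\epsilon$, we have $\log^*M_0\le\log^*(d/k)+O(R)$. So the condition follows from the hypothesis on $h$.

Let $\bar T$ be $T$ clipped to $[-2,2]$. Since $|V|\le3/2$,
$$E(\bar T(Y)-V)^2\le2E\big(T(Y)-F(W_R)\big)^2+8E[F(W_R)-V]\le\epsilon^2/100 .$$

*The estimator.* Apply the transformation of Theorem 2 to $\bar T$ a total of $R$ times, from the last step to the first, with fresh samples each time. Evaluate the resulting function at $\sqrt{M_0}\,Z$, which is an observation of $W_0=0$ that we can generate ourselves. Call the result $\hat V$.

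The transformation is linear and preserves constants. We may therefore apply the third claim of Theorem 2 to $\bar T-V$, conditioning at each stage on the samples already used. This gives
$$E(\hat V-V)^2\le E(\bar T(Y)-V)^2\le\epsilon^2/100 .$$
So $|\hat V-V|\le3\epsilon/4$ with probability at least $0.98$.

The expected number of samples is at most $R\eta n+k'$. This is at most $k/10$ for small $c$, since the hypothesis on $h$ forces $k$ to be large. If more than $k$ samples are requested, we stop and output 0. By Markov's inequality this happens with probability at most $0.1$, so the estimator succeeds with probability more than $2/3$. □
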